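\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle_F}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Critical Values of the Entrywise $\ell_4$ Norm\\
on the Orthogonal Groups: Well-Ordering and Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the critical values of $\lVert Q\rVert_4^4$ on the orthogonal
groups accumulate below the maximum. The set of deficits
\[
 \D=\bigl\{r-\lVert Q\rVert_4^4:\ r\ge1,\ Q\in\Or(r)\text{ stationary}\bigr\}
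\]
is closed and well ordered of order type $\omega^\omega$, and its set of
accumulation points is exactly $8+\D$. The main tool is a dimension-free
Harnack inequality for the rows of an indecomposable stationary point, derived
from an exact identity for the entries that cross a cut. It implies that such
a point, if its deficit is $o(\sqrt r)$, has deficit within $o(1)$ of a
multiple of $8$ and is the reflection associated with a nearly equal-norm
Parseval frame. A staircase construction shows that the inequality and the
range $\sqrt r$ are both optimal up to constants.
\end{abstract}

We write $X^{\circ k}$ for the entrywise $k$th power of a matrix and $J_n$ for
the all-ones matrix of order $n$. The objective and its \emph{deficit} are
\[
 f_r(Q)=\sum_{i,j=1}^r q_{ij}^4,\qquad \delta(Q)=r-f_r(Q),\qquad Q\in\Or(r).
\]
Constants implied by $O(\cdot)$ are absolute.

\section{Problem formulation and main result}

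The deficit vanishes at the signed permutation matrices, and $f_r$ has no
other local maximizers \cite{Boumal,Jin}. Jin's proof finds an ascent direction
at each remaining stationary point without having to identify that point. We
ask where those points lie: \emph{how far below the maximum can a critical
value be?}

Let $\D_r$ be the finite set of deficits of stationary points in $\Or(r)$.
Replacing $Q$ by $Q\oplus[1]$ shows that $\D_r\subseteq\D_{r+1}$, so the
question concerns a single set,
\[
 \D=\bigcup_{r\ge1}\D_r .
\]
This set is closed under addition, and it is not discrete. Indeed, the
Householder matrices $K_n=I-\frac2nJ_n$ are stationary, with
\begin{equation}
 \delta(K_n)=8-\frac{24}n+\frac{16}{n^2}.
 \label{eq:householder}
\end{equation}
Since $\Or(r)$ has dimension $r(r-1)/2$, one might expect $\D$ to be dense in
some interval. We prove that it is well ordered, and that
\eqref{eq:householder} accounts for every accumulation point.

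\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Deficit window & Order type of $\D$ in the window & Nontrivial direct summands \\
\midrule
$[0,1)$ & $1$ & none \\
$[0,D]$, $D<8$ & finite & of bounded order \\
$[0,8)$ & $\omega$ & of bounded order, or a single $K_n$ \\
$[0,8k)$ & $\omega^k$ & of order $O(k^2)$, or reflections \\
\bottomrule
\end{tabular}
\end{center}

Here a \emph{reflection} is a matrix $I-2P$ with $P$ an orthogonal projection
of any rank. In particular, the number of critical values of $f_r$ in
$[r-D,r]$ stays bounded as $r\to\infty$ if and only if $D<8$.

The difficulty is that a bound on $\delta$ controls the rows of $Q$ only on
average. It allows a few rows far from every coordinate axis, coupled to an
arbitrarily long tail of rows that approach the axes. We show that
stationarity forbids this: a tail of length $r$ costs a deficit of order at
least $\sqrt r$.

\section{Related work}

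Zhai et al.~\cite{Zhai} studied $f_r$ as the population objective of complete
dictionary learning. They showed that matrices with nearly maximal value are
close to signed permutations in normalized Frobenius norm.
Boumal~\cite{Boumal} and, independently, Jin~\cite{Jin} proved that the
Hessian has a positive eigenvalue at every stationary point other than the
signed permutations. The test direction in Lemma~\ref{lem:gap} below is a sum
of Jin's pivot directions.

Families of stationary points appear in the almost-Hadamard literature. Banica
and Nechita~\cite{BN} showed that symmetric circulant orthogonal matrices
without zero entries, and two-entry orthogonal matrices from block designs,
are stationary for all entrywise $p$-norms. The matrices $K_n$ occur there and
in the work of Gadiyar et al.~\cite{Gadiyar} on entropy. We know of no earlier
description of the accumulation structure of the critical values. On
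reflections of fixed rank, the leading nonconstant term of $f_r$ is the frame
energy $\sum_iP_{ii}^2$ of Bodmann and Casazza~\cite{BC}; see also Bodmann and
Haas~\cite{BH}.

The form of Theorem~\ref{thm:spectrum} has precedents elsewhere. Volumes of
hyperbolic $3$-manifolds have order type $\omega^\omega$ by the
J{\o}rgensen--Thurston theorem~\cite{Gromov}. Altman and Arias de
Reyna~\cite{AA} proved that the closure of the set of integer-complexity
defects has a translate of itself as its derived set. Our splitting of a
sequence into a bounded part and quantized pieces resembles bubbling for
harmonic maps~\cite{SU}. None of these results is used in the proofs. We do
borrow two standard techniques: the weighted Schur test, and the control of
off-diagonal blocks through Sylvester-type equations, as in Davis and
Kahan~\cite{DK}.

\section{Main theorems}

Two matrices are \emph{equivalent} if they differ by signed permutations of
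rows and of columns. An orthogonal matrix is \emph{indecomposable} if it is
not equivalent to a direct sum of two smaller orthogonal matrices.

\begin{theorem}[The set of critical deficits]\label{thm:spectrum}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $\D$ is closed and well ordered, and its set of accumulation
points is
\[
 \D'=8+\D .
\]
\item Its order type is $\omega^\omega$. The increasing enumeration
$(d_\alpha)$ satisfies $d_0=0$, $d_1=1$, and $d_{\omega^k}=8k$ for every
integer $k\ge1$.
\item There is an absolute constant $r_0$ such that every stationary point
with $\delta<8$ is equivalent to $Q_0\oplus I$, where $Q_0$ has order at most
$r_0$ or is some $K_n$. Hence all but finitely many elements of $\D\cap[0,8)$
are of the form \eqref{eq:householder}.
\end{enumerate}
\end{theorem}

The proof rests on a comparison of the \emph{row defects}
\[
 \eps_i=1-\max_j|q_{ij}| ,
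\]
which are all positive when $Q$ is indecomposable of order at least two.

\begin{theorem}[Harnack inequality and quantization]\label{thm:harnack}
Let $r\ge2$, let $Q\in\Or(r)$ be stationary and indecomposable, and put
$\delta=\delta(Q)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all rows $i,j$,
\[
 \left|\frac1{\eps_i}-\frac1{\eps_j}\right|\le10^8\,\delta .
\]
\item If $\delta\le10^{-5}\sqrt r$, then $Q$ is equivalent to $I-2P$ for an
orthogonal projection $P$ of rank $k\ge1$. Moreover $2k\le\delta<8k$, and
\[
 P_{ii}=\frac kr\Bigl(1+O\bigl(k^2/r\bigr)\Bigr),\qquad
 \delta=8k-\frac{24k^2}r\Bigl(1+O\bigl(k^2/r\bigr)\Bigr).
\]
If $k=1$, then $Q$ is equivalent to $K_r$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
There are a constant $c>0$ and indecomposable stationary points of unbounded
orders $r$ such that
\[
 \sqrt r\le\delta\le12\sqrt r,\qquad \max_i\eps_i\ge c,\qquad
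 \max_{i,j}\left|\frac1{\eps_i}-\frac1{\eps_j}\right|\ge\frac\delta{25}.
\]
\end{theorem}

In these examples the ratio of the largest row defect to the smallest tends to
infinity. Theorems~\ref{thm:spectrum} and~\ref{thm:harnack} are proved in
Section~\ref{sec:main}, and Theorem~\ref{thm:sharp} in
Section~\ref{sec:sharp}.

\section{First-order condition}

Put $G=Q^{\circ3}$. Stationarity means that $\ip G{Q\Omega}=0$ for all
skew-symmetric $\Omega$. This is equivalent to either of the equations
\begin{equation}
 \boxed{Q^\top G=G^\top Q,\qquad GQ^\top=QG^\top,}
 \label{eq:stat}
\end{equation}
which are conjugate to each other by $Q$. Stationarity and the deficit are
invariant under equivalence and transposition. A direct sum is stationary
exactly when its summands are, and their deficits add. Every orthogonal matrix
is equivalent to a direct sum of indecomposable \emph{blocks}; a block is
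\emph{nontrivial} if its order is at least two. Since
$\sum_jq_{ij}^4\le(1-\eps_i)^2\le1-\eps_i$, we also have
\begin{equation}
 \sum_i\eps_i\le\delta(Q).
 \label{eq:mass}
\end{equation}

For a reflection $Q=I-2P$, write $k=\tr P$ and $p_i=P_{ii}$. Expanding the
powers of $1-2p_i$ gives
\begin{gather}
 G=I-6B,\qquad B=\diag(p_i-2p_i^2)+\tfrac43P^{\circ3},
 \label{eq:B}\\
 \delta(Q)=8k-24\sum_ip_i^2+32\sum_ip_i^3-16\sum_{i,j}P_{ij}^4 .
 \label{eq:refl}
\end{gather}
Thus $Q$ is stationary if and only if $B$ preserves the range of $P$. Also,
$\delta(Q)<8k$ whenever $k\ge1$ and all $p_i\le3/4$. Taking $P=J_n/n$ proves
the stationarity of $K_n$ and formula \eqref{eq:householder}.

\begin{lemma}\label{lem:gap}
The least positive element of $\D$ is $1$.
\end{lemma}

\begin{proof}
The planar rotation by $\pi/4$ has $G=Q/2$ and $\delta=1$. Now let $Q$ be
stationary with $\delta<1$. We show that it is a signed permutation.

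Put $M=Q^{\circ2}$ and $s_i=\sum_jq_{ij}^4$. The matrix $MM^\top$ is symmetric
and stochastic, and its off-diagonal entries sum to $\delta$. Those in row $i$
or column $i$ sum to $2(1-s_i)$. Hence $\max_jM_{ij}\ge s_i>1/2$, and after an
equivalence we may assume $a_i:=q_{ii}>\kappa:=1/\sqrt2$ for all $i$. Then
\[
 1-s_i\ge1-a_i^4-(1-a_i^2)^2=2a_i^2(1-a_i^2)\ge(1+\kappa)(1-a_i),
\]
so $\tr(I-Q)<1/(1+\kappa)=2(1-\kappa)$. An eigenvalue $-1$ of $Q$ would
contribute $2$ to this trace, and a pair $e^{\pm\mathrm i\varphi}$ contributes
$2(1-\cos\varphi)$. Therefore $S=(Q+Q^\top)/2\succeq\kappa I$, and
\[
 u_i:=(I-S^2)_{ii}\ge(1+\kappa)(1-a_i).
\]

Row $i$ of $Q^2$ has diagonal entry $1-2u_i$, so its off-diagonal part has
norm $2\sqrt{u_i(1-u_i)}$. Put $w_i=1-a_i^2<1/2$. The off-diagonal part of row
$i$ of $G$ has norm at most $w_i^{3/2}$. The matrix $I-Q^2=Q(Q^\top-Q)$ is a
tangent direction, so
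\begin{equation}
 0=\ip G{I-Q^2}\ge2\sum_i\sqrt{u_i}
 \left(\sqrt{u_i(1-w_i)^3}-\sqrt{(1-u_i)w_i^3}\right).
 \label{eq:gap}
\end{equation}
The $i$th term vanishes if $a_i=1$. Suppose $a_i<1$. The function
$2(1-a)(1+a)^2$ is strictly decreasing on $[\kappa,1]$ and equals $1+\kappa$ at
$\kappa$. Thus $u_i>2w_i^2$, and
\[
 u_i(1-w_i)^3-(1-u_i)w_i^3>w_i^2(1-2w_i)(2-3w_i)>0 .
\]
The $i$th term of \eqref{eq:gap} is then positive. It follows that every $a_i$
equals $1$.
\end{proof}

\section{Entrywise estimates}\label{sec:entry}

Let $Q$ be stationary and indecomposable of order $r\ge2$. Set
\[
 \theta=\tfrac1{100},\qquad \eta_i=\min\{\eps_i,\theta\}>0,
\]
and call $i$ \emph{peaked} if $\eps_i<\theta$. Entries of modulus greater than
$1-\theta$ lie in distinct rows and columns. After an equivalence, we assume
that they are positive and on the diagonal. For peaked $i$ we then have
\begin{equation}
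 q_{ii}=1-\eta_i,\qquad
 \sum_{j\ne i}q_{ij}^2=\sum_{j\ne i}q_{ji}^2\le2\eta_i .
 \label{eq:peaked}
\end{equation}
For any other $i$, all entries of row $i$ and column $i$ have modulus at most
$1-\theta$. The transpose of $Q$ has the same form, with the same $\eta_i$.

\begin{lemma}\label{lem:entry}
If $i\ne j$ and at least one of $i,j$ is peaked, then
$|q_{ij}|\le15\sqrt{\eta_i\eta_j}$.
\end{lemma}

\begin{proof}
If exactly one index is peaked, use \eqref{eq:peaked} and
$\sqrt{2/\theta}<15$. Suppose both are peaked. Orthogonality and
\eqref{eq:stat} give
\[
 \sum_aq_{ai}q_{aj}=0,\qquad \sum_aq_{ai}q_{aj}(q_{ai}^2-q_{aj}^2)=0 .
\]
By Cauchy--Schwarz, the terms with $a\ne i,j$ contribute at most
$2\sqrt{\eta_i\eta_j}$ in modulus to each sum. Put $y=q_{ii}q_{ij}$ and
$z=q_{jj}q_{ji}$. Then $|y+z|$ and $|\alpha y-\beta z|$ are at most
$2\sqrt{\eta_i\eta_j}$, where $\alpha=q_{ii}^2-q_{ij}^2$ and
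$\beta=q_{jj}^2-q_{ji}^2$ lie in $[1-4\theta,1]$. Hence
$(\alpha+\beta)|y|\le4\sqrt{\eta_i\eta_j}$, which gives
$|q_{ij}|\le3\sqrt{\eta_i\eta_j}$.
\end{proof}

Let $E$ be obtained from $G$ by setting its peaked diagonal entries to zero.
Put $\rho_i=30\eta_i^2$ if $i$ is peaked, and $\rho_i=1-\theta$ otherwise.

\begin{lemma}\label{lem:schur}
For all $u,v\in\mathbb R^r$ we have
$2|u^\top Ev|\le\sum_i\rho_i(u_i^2+v_i^2)$.
\end{lemma}

\begin{proof}
Use $2|u_iv_j|\le u_i^2\sqrt{\eta_i/\eta_j}+v_j^2\sqrt{\eta_j/\eta_i}$. By
symmetry under transposition, it suffices to prove
\[
 \sum_j|E_{ij}|\sqrt{\eta_i/\eta_j}\le\rho_i .
\]
For peaked $i$, Lemma~\ref{lem:entry} bounds the sum by
$15\eta_i\sum_{j\ne i}q_{ij}^2\le30\eta_i^2$. For other $i$, the number
$|q_{ij}|\sqrt{\theta/\eta_j}$ is at most $\sqrt{2\theta}<1-\theta$ when $j$ is
peaked, and at most $1-\theta$ when it is not. Multiply by $q_{ij}^2$ and sum
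over $j$.
\end{proof}

These estimates already settle the case in which every row is known to be
close to an axis.

\begin{lemma}\label{lem:sym}
If every index is peaked, then $Q=I-2P$ is a reflection. If in addition $P$
has rank one, then $Q$ is equivalent to $K_r$.
\end{lemma}

\begin{proof}
Let $Q_\pm=(Q\pm Q^\top)/2$ and $G_\pm=(G\pm G^\top)/2$. Adding the two
equations in \eqref{eq:stat} gives
\[
 Q_-G_++G_+Q_-=Q_+G_-+G_-Q_+ .
\]
Lemma~\ref{lem:schur} yields $G_+\succeq(1-3\theta-30\theta^2)I\succeq0.9I$.
Off the diagonal we have $q_{ij}^2\le2\theta$, so
$\fro{G_-}\le6\theta\fro{Q_-}$. Pairing the displayed equation with $Q_-$
gives $1.8\fro{Q_-}^2\le12\theta\fro{Q_-}^2$. Thus $Q$ is symmetric.

If $P=vv^\top$, then $p_i=v_i^2=\eps_i/2\in(0,1/4)$, and $v$ is an eigenvector
of the matrix $B$ in \eqref{eq:B}. So $p_i-2p_i^2+\frac43sp_i$ is independent
of $i$, where $s=\sum_jp_j^2$. This expression is strictly increasing in $p_i$
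on $(0,1/4)$. Hence all $|v_i|$ are equal.
\end{proof}

\section{Main proof: the level cut}\label{sec:main}

In the first four subsections, $Q$ is as in Section~\ref{sec:entry}. We cut
the index set at a level $b$ of the defect. Stationarity will force most of
the mass crossing the cut to join indices whose defects are close to $b$.
Those indices must then carry a definite amount of the deficit.

\subsection{An exact cut identity}

Partition the indices into nonempty sets $U$ and $L$, and write
\[
 Q=\begin{pmatrix}Q_U&X\\Z^\top&Q_L\end{pmatrix}.
\]
Subscripts $U$ and $L$ denote principal submatrices. Both $\fro X^2$ and
$\fro Z^2$ equal $|U|-\fro{Q_U}^2$. By indecomposability,
\[
 \tau:=\fro X=\fro Z>0 .
\]
The $(U,L)$ blocks of the orthogonality relations and of \eqref{eq:stat} are
\begin{gather}
 Q_U^\top X+ZQ_L=0,\qquad Q_UZ+XQ_L^\top=0,
 \label{eq:orthblock}\\
 ZG_L-G_U^\top X=Z^{\circ3}Q_L-Q_U^\top X^{\circ3},
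 \label{eq:stat1}\\
 XG_L^\top-G_UZ=X^{\circ3}Q_L^\top-Q_UZ^{\circ3}.
 \label{eq:stat2}
\end{gather}
Pair \eqref{eq:stat1} with $Z$ and \eqref{eq:stat2} with $X$, add, and
eliminate $Q_U$ by \eqref{eq:orthblock}. The result is
\begin{equation}
 \boxed{\begin{aligned}
 &\ip X{XG_L}+\ip Z{ZG_L}-2\ip X{G_UZ}\\
 &\qquad=\ip{X^{\circ3}}{X(Q_L+Q_L^\top)}+\ip{Z^{\circ3}}{Z(Q_L+Q_L^\top)}.
 \end{aligned}}
 \label{eq:cut}
\end{equation}

\subsection{Localization of the crossing entries}

Put $\Lambda=10^6$. Let $0<b\le1/(2\Lambda)$ be such that
\[
 U=\{i:\eta_i>b\},\qquad L=\{j:\eta_j\le b\}
\]
are both nonempty. Every index of $L$ is peaked. Set
$w_{ij}=X_{ij}^2+Z_{ij}^2$. All sums in this subsection run over $i\in U$ and
$j\in L$, so $\sum w_{ij}=2\tau^2$.

\begin{lemma}\label{lem:flux}
We have $\sum w_{ij}(\eta_i-\eta_j)\le2052\,b^2\sum w_{ij}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:schur} to each row of $X$ and of $Z$, extended by zero.
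Since $(1-\eta_j)^3\ge1-3\eta_j$, this gives
\[
 \ip X{XG_L}+\ip Z{ZG_L}\ge\sum w_{ij}(1-3\eta_j-30b^2).
\]
Applying the lemma to corresponding columns of $X$ and $Z$ gives
\[
 2\ip X{G_UZ}\le\sum w_{ij}g_i,\qquad
 g_i=\begin{cases}1-3\eta_i+33\eta_i^2,&i\text{ peaked},\\
 1-\theta,&\text{otherwise}.\end{cases}
\]
In both cases
\[
 g_i\le1-3b+33b^2-\tfrac12(\eta_i-b).
\]
For peaked $i$, this holds because $1-3\eta+33\eta^2$ has derivative less than
$-1/2$ on $[0,\theta]$. For other $i$, it follows from $\eta_i=\theta\ge5b$.
As $\eta_j\le b$, the left side of \eqref{eq:cut} is therefore at least
\[
 \sum w_{ij}\bigl(\tfrac12(\eta_i-\eta_j)-63b^2\bigr).
\]

By Lemma~\ref{lem:entry}, both $X_{ij}^2$ and $Z_{ij}^2$ are at most
$225b\eta_i$. The operator norm of $Q_L+Q_L^\top$ is at most $2$. Row by row,
Cauchy--Schwarz bounds the right side of \eqref{eq:cut} by
\[
 \sum450\,b\eta_i\,w_{ij}
 \le\sum w_{ij}\bigl(450b^2+\tfrac14(\eta_i-\eta_j)\bigr),
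\]
where we used $450b\le1/4$. Comparing the two bounds proves the lemma, since
$4(63+450)=2052$.
\end{proof}

\subsection{Every intermediate level carries mass}

For the same $b$, define
\[
 W=\{i:|\eta_i-b|\le\Lambda b^2\},\qquad \mu=\sum_{i\in W}\eta_i .
\]
For $i\in W$ we have $b/2\le\eta_i\le3b/2$, so $i$ is peaked and
$\eta_i=\eps_i$.

\begin{lemma}\label{lem:window}
We have $\mu\ge1/15$.
\end{lemma}

\begin{proof}
Write $X=X'+X''$ and $Z=Z'+Z''$, where $X'$ and $Z'$ retain the entries with
both indices in $W$. At every other position, $\eta_i-\eta_j>\Lambda b^2$.
Lemma~\ref{lem:flux} gives $\fro{X''}^2+\fro{Z''}^2\le4104\tau^2/\Lambda$, and
hence
\[
 \fro{X''}+\fro{Z''}\le\tau/10 .
\]

Let $R$ be either $I-Q$ or $I-G$. The absolute row and column sums of $G$ are
at most $1$, so $R$ has operator norm at most $2$ in both cases. For $i\in W$,
row $i$ of $I-Q$ has squared norm $2\eta_i$, and row $i$ of $I-G$ has squared
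norm at most $9\eta_i^2+8\eta_i^3\le2\eta_i$. Only rows of $R$ indexed by $W$
enter the products $R_U^\top X'$ and $Z'R_L$. Consequently
\begin{equation}
 \fro{R_U^\top X}+\fro{ZR_L}\le2\sqrt{2\mu}\,\tau+\tau/5 .
 \label{eq:R}
\end{equation}
Now \eqref{eq:orthblock} and \eqref{eq:stat1} can be rewritten as
\begin{align*}
 Z+X&=Z(I-Q_L)+(I-Q_U)^\top X,\\
 Z-X&=Z(I-G_L)-(I-G_U)^\top X+Z^{\circ3}Q_L-Q_U^\top X^{\circ3}.
\end{align*}
The squared entries of $X$ and $Z$ are at most $2b$ by \eqref{eq:peaked}, so
the last two terms have total norm at most $4b\tau$. Add the two equations and
apply \eqref{eq:R} twice:
\[
 2\tau\le\bigl(4\sqrt{2\mu}+\tfrac25+4b\bigr)\tau .
\]
Since $\tau>0$, we obtain $4\sqrt{2\mu}\ge3/2$, so $\mu\ge9/128>1/15$.
\end{proof}

\subsection{The Harnack inequality and quantization}

\begin{proof}[Proof of Theorem~\ref{thm:harnack}]
Let $\nu_-$ and $\nu_+$ be the least and greatest of the numbers
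$\nu_i=1/\eps_i$. If $\nu_-+2\Lambda<t<\nu_+$, then Lemma~\ref{lem:window}
applies with $b=1/t$. Each $i\in W$ satisfies
$|\nu_i-t|=|\eps_i-b|/(\eps_ib)\le2\Lambda$. Thus
\[
 \sum_{i:\ |\nu_i-t|\le2\Lambda}\eps_i\ge\frac1{15}.
\]
Integrating over these $t$ and using \eqref{eq:mass} yields
$\nu_+-\nu_--2\Lambda\le60\Lambda\delta$. This also holds if there is no such
$t$. Since $\delta\ge1$ by Lemma~\ref{lem:gap}, we get
$\nu_+-\nu_-\le62\Lambda\delta$, which proves (i).

For (ii), let $\bar\eps\le\delta/r$ be the mean row defect. Its reciprocal lies
in $[\nu_-,\nu_+]$, so (i) gives
\begin{equation}
 \left|\frac{\bar\eps}{\eps_i}-1\right|\le\frac{10^8\delta^2}r\le\frac1{100}.
 \label{eq:flat}
\end{equation}
In particular $\eps_i\le2\delta/r<\theta$ for every $i$. By
Lemma~\ref{lem:sym}, $Q=I-2P$ with $p_i=\eps_i/2>0$, and the claim for $k=1$
follows. Equations \eqref{eq:mass} and \eqref{eq:refl} give $2k\le\delta<8k$.
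Since $\bar\eps=2k/r$, the estimate for $P_{ii}$ follows from \eqref{eq:flat}.
Finally, $|P_{ij}|\le\max_lp_l\le2k/r$ and $\sum_{i,j}P_{ij}^2=k$. The last two
sums in \eqref{eq:refl} are therefore $O(k^3/r^2)$, which gives the estimate
for $\delta$.
\end{proof}

\subsection{Well-ordering of the deficits}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Each $\D_r$ is semialgebraic by the Tarski--Seidenberg theorem and has measure
zero by Sard's theorem, so it is finite. Direct sums show that $\D$ is closed
under addition. By Lemma~\ref{lem:gap}, it contains every nonnegative integer.

Consider any sequence of stationary points $Q_n$ with bounded deficits. Each
nontrivial block has deficit at least $1$, so after passing to a subsequence
the number of such blocks is constant. Label them, and pass to a further
subsequence on which each labelled block has either constant order or order
tending to infinity.

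A block of constant order has finitely many possible deficits, so we may
assume that its deficit is constant. To a growing block,
Theorem~\ref{thm:harnack}(ii) eventually applies. The rank of its projection
is bounded and may be assumed constant. Its deficit then tends to eight times
that rank, strictly from below. Thus one of the following holds along the
subsequence.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item No block grows, and $\delta(Q_n)$ is constant.
\item Some block grows, and
\[
 \delta(Q_n)<d+8k,\qquad \delta(Q_n)\longrightarrow d+8k .
\]
Here $d\in\D$ is the total deficit of the blocks of constant order, and
$k\ge1$ is the sum of the ranks of the projections of the growing blocks.
\end{enumerate}

Neither alternative is possible if $\delta(Q_n)$ is strictly decreasing, so
$\D$ is well ordered. If the deficits are distinct, then (B) holds. Every
accumulation point therefore has the form $8+(d+8(k-1))\in8+\D\subseteq\D$. In
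particular, $\D$ is closed. Conversely, for $d\in\D$ the numbers
$d+\delta(K_n)$ lie in $\D$ and tend to $d+8$ strictly from below. This proves
(i).

Let $\lambda$ be the order type of $\D$. Because $\D$ is closed, its increasing
enumeration is a homeomorphism from $\lambda$ with the order topology. For
$k\ge1$, the $k$th derived set of $\lambda$ consists of the ordinals
$\omega^k\beta<\lambda$ with $\beta\ge1$. By (i), the $k$th derived set of $\D$
is $8k+\D$, whose least element is $8k$. Hence $d_{\omega^k}=8k$. These values
are unbounded, so $\lambda=\omega^\omega$. Together with Lemma~\ref{lem:gap},
this proves (ii).

If (iii) failed, there would be a sequence of counterexamples whose nontrivial
blocks have total order tending to infinity. Along a subsequence, (B) would
hold with $d+8k\le8$, so $d=0$ and $k=1$. There would then be exactly one
nontrivial block, and by Theorem~\ref{thm:harnack}(ii) it would be equivalent
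to one of the matrices in \eqref{eq:householder}. This is a contradiction.
\end{proof}

\section{Sharpness: a staircase of reflections}\label{sec:sharp}

We prove Theorem~\ref{thm:sharp} by constructing a chain of overlapping
Householder reflections along which $1/\eps_i$ grows at a constant average
rate.

\subsection{Reduction to scalar equations}

Let $m$ and $N\ge2m$ be multiples of $8$, where $m$ is a large absolute
constant. Take disjoint index sets $V_m,\dots,V_N$ of the even sizes
\[
 n_m=m/4,\qquad n_a=2\lceil a/2\rceil\quad(m<a<N),\qquad n_N=3N/4 .
\]
Let $u_a,u_a'$ be orthonormal vectors supported on $V_a$, with all entries of
$u_a$ on $V_a$ equal to $n_a^{-1/2}$ and those of $u_a'$ equal to
$\pm n_a^{-1/2}$. Given $x_m,\dots,x_{N-1}\in(0,1)$, put $y_j=1-x_j$ and
\[
 v_j=\sqrt{x_j}\,u_j+\sqrt{y_j}\,u_{j+1}',\qquad
 P=\sum_{j=m}^{N-1}v_jv_j^\top,\qquad Q=I-2P .
\]
The $v_j$ are orthonormal, so $P$ is a projection of rank $N-m$. With the
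convention $y_{m-1}=x_N=0$, its diagonal on $V_a$ has the constant value
$p_a=(x_a+y_{a-1})/n_a$.

The matrix $P^{\circ3}$ is block tridiagonal. Cubing the entries of $P$ gives
\begin{align*}
 P^{\circ3}={}&\sum_{a=m}^N
 \frac{(x_a^3+3x_ay_{a-1}^2)\,u_au_a^\top
 +(y_{a-1}^3+3y_{a-1}x_a^2)\,u_a'(u_a')^\top}{n_a^2}\\
 &+\sum_{j=m}^{N-1}\frac{(x_jy_j)^{3/2}}{n_jn_{j+1}}
 \bigl(u_j(u_{j+1}')^\top+u_{j+1}'u_j^\top\bigr).
\end{align*}
Thus the matrix $B$ in \eqref{eq:B} preserves the span of $u_j$ and
$u_{j+1}'$. Comparing the two coordinates of $Bv_j$ shows that $v_j$ is an
eigenvector of $B$ exactly when
\begin{align*}
 F_j:={}&(p_j-p_{j+1})(1-2p_j-2p_{j+1})\\
 &+\frac43\left(\frac{x_j^3+3x_jy_{j-1}^2}{n_j^2}
 -\frac{y_j^3+3y_jx_{j+1}^2}{n_{j+1}^2}
 +\frac{x_jy_j(y_j-x_j)}{n_jn_{j+1}}\right)
\end{align*}
vanishes. If all $F_j$ vanish, then $Q$ is stationary on the full orthogonal
group.

\subsection{Existence of an exact solution}

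We use the Poincar\'e--Miranda theorem~\cite{Kulpa}: a continuous map from a
box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th
component is negative on the lower $j$th face and positive on the upper one.

First we compensate for the rounding in $n_a$. Put $\lambda_a=a+\frac12$ and
$\xi_m=0$, and for $m<a<N$ let
\[
 \xi_a-\xi_{a-1}=\frac{n_a}{\lambda_a}-1=\frac{(-1)^{a+1}}{2\lambda_a}.
\]
The increments alternate in sign and decrease in modulus, so
$|\xi_a|\le1/(2m)$. Write $x_j=t_j+\xi_j$ with $t_j\in[\frac1{50},\frac12]$.
For large $m$ we have $x_j\in(0,1)$, and
\[
 p_a=\frac1{\lambda_a}+\frac{t_a-t_{a-1}}{n_a}\qquad(m<a<N).
\]
Set $\Delta_j^\pm=t_j-t_{j\pm1}$ and $h(t)=(2t-1)^3-t(1-t)(2t-1)$. For
$m<j<N-1$,
\[
 p_j-p_{j+1}=\frac1{\lambda_j\lambda_{j+1}}
 +\frac{\Delta_j^-}{n_j}+\frac{\Delta_j^+}{n_{j+1}} .
\]
In the second line of $F_j$, replacing $x_{j-1},x_j,x_{j+1}$ by $t_j$ and
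$n_j,n_{j+1}$ by $j$ turns the bracket into $h(t_j)/j^2$. Since
$p_j,p_{j+1}=O(1/j)$, we obtain, uniformly on the box and in $N$,
\[
 j^2F_j=j(\Delta_j^-+\Delta_j^+)+1+\tfrac43h(t_j)
 +O\bigl(|\Delta_j^-|+|\Delta_j^+|+1/m\bigr).
\]
At the two ends, $p_m=4t_m/m$ and $p_N=4y_{N-1}/(3N)$ give
\begin{align*}
 mF_m&=(4t_m-1)+\Delta_m^++O(1/m),\\
 NF_{N-1}&=\tfrac13(4t_{N-1}-1)+\Delta_{N-1}^-+O(1/m).
\end{align*}

On the face $t_j=\frac12$, the differences $\Delta_j^\pm$ are nonnegative, and
$1+\frac43h(t_j)=4t_j-1=1$. On the face $t_j=\frac1{50}$, they are nonpositive,
and both $1+\frac43h(t_j)$ and $4t_j-1$ are less than $-\frac17$. On either
face, for $m<j<N-1$, the term $j(\Delta_j^-+\Delta_j^+)$ absorbs the error
$O(|\Delta_j^-|+|\Delta_j^+|)$ once $m$ is large. We can therefore fix $m$ so
that the required signs hold for all $j$ and all $N$. The $F_j$ then have a
common zero.

\subsection{Size of the solution}

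For large $m$, the diagonal entries of $Q$ exceed $1/\sqrt2$, so the row defect
on $V_a$ is $2p_a$. Every entry of $Q$ between $V_j$ and $V_{j+1}$ is nonzero.
The bipartite support graph is thus connected, and $Q$ is indecomposable.

As $N\to\infty$, its order is $r=(\frac12+o(1))N^2$. By \eqref{eq:mass} and
\eqref{eq:refl}, we have $2(N-m)\le\delta<8N$. Hence
$\sqrt r\le\delta\le12\sqrt r$ for large $N$. The row defect is at least
$c:=4/(25m)$ on $V_m$ and at most $8/(3N)$ on $V_N$. The reciprocals of these
two defects differ by at least $3N/8-1/c$, which exceeds $\delta/25$ for large
$N$. This proves Theorem~\ref{thm:sharp}.\qed

\section{Edge cases and degeneracies}

\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{Exceptional values below $8$.}
The finite exceptional set in Theorem~\ref{thm:spectrum}(iii) contains more
than sums of ones and Householder deficits. For example,
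\[
 \frac12\begin{pmatrix}0&\sqrt2&\sqrt2\\ \sqrt2&-1&1\\ \sqrt2&1&-1\end{pmatrix}
\]
is symmetric, orthogonal, and commutes with its entrywise cube. Its deficit is
$7/4$, whereas the least positive Householder deficit is $\delta(K_3)=16/9$.

\item \textbf{Every rank occurs.}
Let $r>2k$, and let $P$ be the real circulant projection onto a symmetric set
of $k$ integer frequencies in $[-k/2,k/2]$. Then $Q=I-2P$ is stationary because
symmetric circulants commute; compare \cite{BN}. It is indecomposable because
$q_{ii}>0$ and $P_{i,i+1}>0$.

\item \textbf{Quantization ends at $\sqrt r$.}
For the matrices in (b), equation \eqref{eq:refl} gives
$\delta=8k-24k^2/r+O(k^3/r^2)$. With $r=6k^2$ this is $8k-4+o(1)$. So the
hypothesis $\delta=o(\sqrt r)$ cannot be weakened to $\delta=O(\sqrt r)$ if the
distance from $\delta$ to $8\mathbb Z$ is to tend to zero.

\item \textbf{Decomposable points.}
The matrices $K_4\oplus K_n$ have deficit less than $11$, while the reciprocals
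of their row defects differ by $n/2-2$ for $n\ge4$. Theorem~\ref{thm:harnack}
must therefore be applied block by block.

\item \textbf{Degenerate stationary points.}
The Hessian is never used. Singular Hessians and continuous families of
stationary points are both allowed.
\end{enumerate}

\section{Proof scope and technical checks}

\begin{enumerate}[label=\arabic*.]
\item \textbf{Weak coupling:} the estimates in Lemma~\ref{lem:window} are
proportional to the crossing norm $\tau$, which cancels. They apply however
small the entries joining $U$ to $L$ may be.
\item \textbf{Direction of convergence:} well-ordering needs the strict
inequality $\delta<8k$ for growing blocks. It comes from the exact formula
\eqref{eq:refl}, which is available because $Q$ splits exactly into blocks and
each growing block is exactly a reflection.
\item \textbf{External results:} beyond linear algebra and elementary facts
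about ordinals, we use the theorems of Sard, Tarski--Seidenberg and
Poincar\'e--Miranda.
\item \textbf{What is not determined:} the constants have not been optimized,
and we do not list the finitely many exceptional values below $8$. The examples
in Theorem~\ref{thm:sharp} are reflections. They establish the range $\sqrt r$
for the equal-norm conclusion of Theorem~\ref{thm:harnack}(ii), and leave open
whether symmetry alone persists in a larger range.
\end{enumerate}

\end{document}
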